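# A Short Proof for Facility Location with Hierarchical Facility Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Svitkina and Tardos gave a $(4.237+\epsilon)$-approximation algorithm, based on local search, for metric facility location with hierarchical facility costs that are identical at all facilities. We give a short, self-contained proof of this theorem. We record a solution as a nested family of sets of facilities, one set for each node of the cost tree. A single recurrence then finds both the best aggregate move and the best disperse move, and the bound on the facility cost follows from a packing argument applied to each node separately. Our moves are variants of the original ones. The same argument also reproves that local optima for the original moves are 5-approximate.

## 1 Introduction

A facility location problem asks us to assign clients to facilities in a metric space, balancing the distances that clients travel against the cost of the facilities they use. In the classical problem, a facility has a fixed price. With hierarchical costs, its price depends on whom it serves. Services are arranged in a tree, each client needs all the services on one root-to-leaf path, and a facility pays once for every service that its clients need.

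Svitkina and Tardos [10] proved that when all facilities have the same service costs, local search achieves a ratio of $4.237+\epsilon$, whatever the depth of the tree. In this paper we prove their theorem, with the same ratio and in the same generality, by a much shorter argument.

**Our model and methods.** The problem is the following.

**Definition 1.1** *An instance of facility location with hierarchical facility costs consists of a set $\mathcal F$ of $m\ge 1$ facilities, a set $\mathcal D$ of clients, a metric $d$ on $\mathcal F\cup\mathcal D$, and a rooted tree $T$ with leaf set $\mathcal D$. Each node $k$ of $T$ has a cost $c_k\ge 0$, common to all facilities. A solution is an assignment $f:\mathcal D\to\mathcal F$. Facility $i$ pays $c_k$ for each node $k$ whose subtree contains a client assigned to $i$. We minimize the sum of these payments (the facility cost) plus $\sum_j d(j,f(j))$ (the connection cost).*

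We keep the outline of [10]: *aggregate* moves bound the connection cost, *disperse* moves bound the facility cost, and scaling balances the two bounds. The difficulty in [10] lies in the disperse move, and we simplify both parts of its treatment.

The first part is finding the move. In [10] this takes a normal-form lemma and a dynamic program that counts clients in the components of a partition of the tree. We instead store, for each node $k$, the set $X_k$ of facilities at which $k$ is installed. A move offers each node a short list of new sets, and the only constraint is that a child's set lies in its parent's. The usual recurrence on a tree finds the best choice.

The second part is showing that good moves exist. In [10] this takes a permutation of the clients, built by passing unmatched clients up the tree, together with six invariants and a system of budgets. We need none of these. Let $X_k^*$ be the set used at node $k$ by the optimum. By the triangle inequality, all but at most $|X_k^*|$ facilities $i\in X_k$ have another member of $X_k$ within distance $2d(i,X_k^*)$. Such a copy of $k$ can be merged into its neighbor, saving $c_k$. Every other copy follows its parent, at no extra facility cost. This rule is the whole construction.

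**Related work.** Two-level service costs were introduced by Shmoys, Swamy and Levi [9] and by Ravi and Sinha [8]. If different facilities may have arbitrary service costs, the problem is as hard as set cover [9]. Hierarchical costs are submodular, but results for general submodular costs do not imply the theorem. For a common submodular cost function and $n$ clients, Abbasi et al. [1] obtain a ratio of $O(\log\log n)$, and Elmachtoub, Natura and Neuwohner [4] show that this order is optimal with polynomially many value queries. The argument of [10] is the only earlier proof of the theorem known to us.

Several of our ingredients are borrowed. The two kinds of moves and the two inequalities they yield come from [10]. The connection cost argument goes back to Korupolu, Plaxton and Rajaraman [7], scaling to Charikar and Guha [3], and accepting only large improvements is standard [2, 7]. Grouping open facilities by their nearest optimal facility, as in our Lemma 4.1, is also familiar from [3, 7].

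The permutation in [10] extends one of Arya et al. [2]. For $k$-median and uncapacitated facility location, Gupta and Tangwongsan [6] replaced that permutation by a nearest-facility map, and our simplification is in the same spirit. For a problem with matroid constraints and uniform opening costs, Friggstad and Wu [5] likewise set aside at most as many facilities as the optimum opens and bound the others by deletions. Our contribution is to apply the packing argument at every node, and to join the results into feasible moves by the rule above.

**Notation.** We write $p(k)$ for the parent of node $k$, and $d(u,S)=\min_{i\in S}d(u,i)$. The expressions $S+i$ and $S-i$ stand for $S\cup\{i\}$ and $S\setminus\{i\}$. Input numbers are rational, and $\mathrm{OPT}$ is the optimal total cost.

## 2 Nested solutions and finding a move

A *plan* is a family $X=(X_k)_{k\in T}$ of nonempty subsets of $\mathcal F$ such that $X_k\subseteq X_{p(k)}$ for every non-root node $k$. Its facility and connection costs are

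$$F(X)=\sum_{k\in T}c_k|X_k|,\qquad C(X)=\sum_{j\in\mathcal D}d(j,X_j).$$

An assignment gives a plan with the same two costs: let $X_k$ consist of the facilities that pay for $k$. Conversely, given a plan, assign each client $j$ to a nearest facility of $X_j$. By nesting, only members of $X_k$ pay for $k$, so neither cost increases. We may therefore work with plans.

Throughout, $X$ is the current plan, with costs $F$ and $C$, and $X^*$ is the plan of an optimal assignment, with costs $F^*$ and $C^*$. The local search decreases

$$\Phi(X)=C(X)+\lambda F(X),$$

where $\lambda\ge1$ is a parameter fixed later. The following lemma serves for both kinds of moves.

**Lemma 2.1** *Suppose each node $k$ has a list $L_k$ of polynomially many nonempty subsets of $\mathcal F$, with $X_k\in L_k$. Among the plans $Y$ with $Y_k\in L_k$ for all $k$, one minimizing $\Phi$ can be found in polynomial time.*

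**Proof.** For $S\in L_k$, let $A_k(S)$ be the least possible contribution to $\Phi$ of the subtree rooted at $k$, given that $Y_k=S$. At a leaf $j$ we have $A_j(S)=\lambda c_j|S|+d(j,S)$. At an internal node the children can be treated independently, so

$$A_k(S)=\lambda c_k|S|+\sum_{h:\,p(h)=k}\min\{A_h(S'):S'\in L_h,\ S'\subseteq S\},$$

where $\min\emptyset=\infty$. Compute these values bottom-up, take the best set at the root, and trace back the choices. $\square$

## 3 Aggregate move and the connection cost

An *aggregate move* on facility $i$ installs additional nodes at $i$. That is, it replaces $X$ by a plan $Y$ with $Y_k\in\{X_k,\,X_k+i\}$ for all $k$. Lemma 2.1 finds the best such move.

**Lemma 3.1** *There are aggregate moves $Y^i$, one for each $i\in\mathcal F$, such that*

$$\sum_i\big(F(Y^i)-F\big)\le F^*,\qquad \sum_i\big(C(Y^i)-C\big)\le C^*-C.$$

**Proof.** Let $Y^i_k=X_k\cup(X_k^*\cap\{i\})$. This is a plan because $X$ and $X^*$ are nested. The set at node $k$ grows by one in at most $|X_k^*|$ of the moves and is unchanged in the others, which gives the first inequality.

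No move increases the distance of a client $j$. If $i$ is a nearest facility to $j$ in $X_j^*$, then $Y^i$ changes that distance by at most $d(j,X_j^*)-d(j,X_j)$. Summing over $j$ gives the second inequality. $\square$

## 4 Disperse move and the facility cost

### 4.1 Definition of a disperse move

A *disperse move* on facility $i$ chooses a destination $t(k)\in\mathcal F$ for each node $k$ installed at $i$, and sets

$$Z_k=\begin{cases}X_k-i+t(k)&\text{if } i\in X_k,\\ X_k&\text{otherwise.}\end{cases}$$

The move is allowed if $Z$ is a plan. The choice $t(k)=i$ leaves $X_k$ unchanged. Each node has at most $m$ candidate sets, so Lemma 2.1 finds the best such move.

### 4.2 Bounding the facility cost: a specific set of disperse moves

Call a facility $i\in X_k$ *spare at $k$* if some $i'\in X_k-i$ satisfies $d(i,i')\le 2d(i,X_k^*)$. Otherwise call it *isolated at $k$*.

**Lemma 4.1** *At most $|X_k^*|$ facilities are isolated at $k$.*

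**Proof.** Map each of them to a nearest facility of $X_k^*$. Suppose that distinct $i$ and $i'$ have the same image $o$, with $d(i',o)\le d(i,o)$. Then $d(i,i')\le 2d(i,o)=2d(i,X_k^*)$, so $i$ is spare, a contradiction. Thus the map is injective. $\square$

Fix a facility $i$. The nodes $k$ with $i\in X_k$ are closed under taking parents, so we can define their destinations $t_i(k)$ from the root down:

- If $i$ is spare at $k$, let $t_i(k)$ be a facility of $X_k-i$ within distance $2d(i,X_k^*)$ of $i$.
- If $i$ is isolated at $k$, let $t_i(k)=t_i(p(k))$, or $t_i(k)=i$ if $k$ is the root.

Let $Z^i$ be the resulting family of sets. It is a plan. Indeed, its sets are nonempty, and for a non-root node $k$ we have $X_k-i\subseteq X_{p(k)}-i\subseteq Z^i_{p(k)}$. The set $Z^i_k$ has a member outside $X_k-i$ only when $i$ is isolated at $k$, and that member is $t_i(p(k))\in Z^i_{p(k)}$.

The destinations also satisfy

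$$d(i,t_i(k))\le 2d(i,X_k^*).\tag{1}$$

This is immediate if $i$ is spare at $k$ or $k$ is the root. Otherwise it is inherited from the parent, because $X_k^*\subseteq X_{p(k)}^*$ implies $d(i,X^*_{p(k)})\le d(i,X_k^*)$.

### 4.3 Bounding the facility cost: analysis

**Lemma 4.2** *The disperse moves $Z^i$, $i\in\mathcal F$, satisfy*

$$\sum_i\big(F(Z^i)-F\big)\le F^*-F,\qquad \sum_i\big(C(Z^i)-C\big)\le 2C+2C^*.$$

**Proof.** No move increases the size of the set at node $k$, and $Z^i$ decreases it by one whenever $i$ is spare at $k$. By Lemma 4.1, the changes in size sum to at most $|X_k^*|-|X_k|$. Multiplying by $c_k$ and summing over $k$ gives the first inequality.

For a client $j$, let $i$ be a nearest facility in $X_j$. Only $Z^i$ can remove $i$ from $X_j$, so no other move increases the distance of $j$. Since $t_i(j)\in Z^i_j$, the increase under $Z^i$ is at most $d(i,t_i(j))$. By (1) and the triangle inequality,

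$$d(i,t_i(j))\le 2d(i,X_j^*)\le 2d(j,X_j)+2d(j,X_j^*).\tag{2}$$

Summing over $j$ gives the second inequality. $\square$

It remains to combine the two families of moves.

**Theorem 4.3** *Let $\lambda\ge1$ and $\eta\ge0$. If no aggregate or disperse move decreases $\Phi(X)$ by more than $\eta$, then*

$$C+F\le(3+\lambda)F^*+(1+4/\lambda)\,C^*+4m\eta.$$

*In particular, a local optimum for $\lambda=1$ is a 5-approximation.*

**Proof.** In each of Lemmas 3.1 and 4.2, the $m$ changes in $\Phi$ sum to at least $-m\eta$. Hence

$$C\le \lambda F^*+C^*+m\eta,\qquad \lambda F\le\lambda F^*+2C+2C^*+m\eta.\tag{3}$$

Substituting the first inequality into the second gives $\lambda F\le 3\lambda F^*+4C^*+3m\eta$. Divide this by $\lambda$, add the first inequality, and use $1+3/\lambda\le4$. $\square$

**Theorem 4.4** *For every $\epsilon>0$, local search with aggregate and disperse moves finds a solution of cost at most $(2+\sqrt5+\epsilon)\,\mathrm{OPT}\le(4.237+\epsilon)\,\mathrm{OPT}$ for metric facility location with hierarchical costs identical at all facilities. Its running time is polynomial in the input size and $1/\epsilon$.*

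**Proof.** We may assume that $\epsilon\le1$ is rational. Choose a rational $\lambda$ between $\sqrt5-1$ and $\sqrt5-1+\epsilon/2$. Then $1\le\lambda\le2$, and both $3+\lambda$ and $1+4/\lambda$ are at most $2+\sqrt5+\epsilon/2$.

Start from the plan with $X_k=\mathcal F$ for all $k$, and let $\Phi_0$ be its value of $\Phi$. Its connection cost is at most $C^*$. Its facility cost is at most $mF^*$, since every $X_k^*$ is nonempty. Thus $\Phi_0\le 2m\,\mathrm{OPT}$.

Set $\eta=\epsilon\Phi_0/(16m^2)$, and perform a move as long as one decreases $\Phi$ by more than $\eta$. Since $\Phi\ge0$, there are at most $16m^2/\epsilon$ moves. Finding a move, or learning that none exists, takes $2m$ applications of Lemma 2.1. Theorem 4.3 applies to the final plan, with $4m\eta\le(\epsilon/2)\,\mathrm{OPT}$. We output the assignment given by this plan. $\square$

### 4.4 The original moves

The main proof is now complete. The moves in [10] act on assignments and are judged by an estimated *value*, so we check that our construction also bounds their local optima.

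There, an aggregate move sends a set of clients to one facility $i$. Its value is the change in connection cost plus the additional payment at $i$. A disperse move on $i$ cuts some edges of the subtree that $i$ pays for, and sends the clients of each component to a single destination. Each component is charged the additional payment that its clients alone would cause at that destination, with $i$ regarded as empty. Each client is charged the distance from $i$ to its destination. The value is the sum of these charges minus the current payment of $i$.

**Corollary 4.5** *If an assignment admits no such move of negative value, then $C+F\le4F^*+5C^*$.*

**Proof.** Let $X$ be the plan of the assignment. For each $i$, aggregate at $i$ the clients that the optimum sends there. The values of these moves sum to at most $F^*+C^*-C$.

To disperse $i$, cut the edge above every non-root node at which $i$ is spare. Then $t_i$ is constant on each component, and we use it as the destination. If $i$ is spare at the top node of a component, the destination is another facility that already pays for that node and its ancestors. Otherwise the top node is the root. In both cases, the component is charged only for those of its own nodes at which $i$ is isolated. By Lemma 4.1 and (2), the values of these moves sum to at most $F^*+2C+2C^*-F$.

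Both sums are nonnegative. This gives (3) with $\lambda=1$ and $\eta=0$, and the bound follows as before. $\square$

## 5 Conclusion

We have given a short proof of the $(4.237+\epsilon)$-approximation of Svitkina and Tardos for metric instances with identical hierarchical costs. The proof shows where each assumption is used. The metric gives the packing bound and the cost of rerouting. Identical costs make it free to relocate an isolated copy of a node. The tree gives each such copy a single parent to follow, and makes the best move easy to find. We have not improved the ratio, and we leave open whether larger lists in Lemma 2.1 would do so.
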